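# Over-parameterized Gaussian Mixture Variational Inference: Local Minima through the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are a standard variational family for multimodal targets, but the variational objective is non-convex and its local minima can miss entire modes. We determine whether adding components removes such minima. Consider $K$ equally weighted components with trainable means and covariances. For a smooth dissipative target on the real line, we prove that *every* local minimum has Kullback–Leibler error $\widetilde O(1/K)$. No log-concavity, separation or initialization condition is needed, and the exponent cannot be improved even for global minima. For two unit-variance modes at $\pm R$, mode collapse disappears at the sharp threshold $\log K\sim R^2/2$. In dimension two, bad local minima can persist as $K\to\infty$. In every dimension, however, the error tends to zero at all points that cannot be improved by moving each component a distance $K^{-o(1)}$. The positive results fail if the covariances are frozen or the weights are trained. The proofs use the heat equation to split Gaussian components at almost no cost.

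## 1 Introduction

Variational inference (VI) approximates a density $p\propto e^{-V}$ on $\mathbb R^d$ by minimizing the Kullback–Leibler (KL) divergence over a tractable family. When $p$ is skewed or multimodal, a classical choice is a mixture [12]. We study equally weighted Gaussian mixtures, as used in nonparametric VI [9] and in Gaussian particle methods [11, 16]. The objective is
$$
F(\theta):=\mathrm{KL}(q_\theta\,\|\,p),\qquad q_\theta:=\frac1K\sum_{i=1}^K\varphi_i,\qquad \varphi_i:=\mathcal N(\mu_i,\Sigma_i), \tag{1}
$$
where $\theta=(\mu_i,\Sigma_i)_{i=1}^K$ ranges over all means and all positive definite covariances.

For $K=1$ and a strongly log-concave target, Lambert et al. [16] proved global convergence of a gradient flow for (1). They extended the flow to mixtures without a corresponding guarantee. For mixtures with frozen variances, Huix et al. [11] proved a descent property and bounded the error of the *global* minimum. Local methods, however, can stop at fits that ignore a mode of the target [18]. This leaves a basic question:

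> *For a fixed target, are all local minima of (1) nearly optimal once $K$ is large?*

To our knowledge, no earlier result gives a bound on all local minima that vanishes with $K$ for a general class of non-Gaussian targets, even when $d=1$.

**Contributions.** We answer this question in three parts, summarized in Table 1.

**1. A sharp positive answer in one dimension.** Every local minimum has error $O(\log^{10}K/K)$ (Theorem 3.1), and the exponent of $K$ is optimal (Theorem 3.2). For the symmetric two-mode target, we locate the number of components at which mode collapse ends (Theorem 3.3).

**2. The answer in higher dimensions.** The literal answer is negative for $d=2$ (Proposition 3.5). Nevertheless, in any dimension, a point whose error exceeds a fixed constant can be improved by moving each component a polynomially small distance (Theorem 3.4).

**3. The role of the parameterization.** With frozen variances, or with trainable weights, there are bad local minima whose radius does not shrink with $K$ (Proposition 3.6).

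**Table 1.** Excess error of the worst local minimum as $K\to\infty$. The radius is defined in Section 3.2.

| Trainable parameters | Dimension | Local minima | Excess error |
|---|---|---|---|
| Means, covariances | $1$ | all | $\widetilde O(1/K)$ |
| Means, covariances | $2$ | all | need not vanish |
| Means, covariances | any | radius $\delta$ | $O\big(\log(\delta^{-1}\log K)/\log K\big)$ |
| Means only | $1$ | fixed radius | need not vanish |
| Means, covariances, weights | any | fixed radius | need not vanish |

**Organization.** Section 2 introduces the two main tools, and Section 3 states the results. Sections 4 and 5 cover earlier work and limitations. The proofs are in Appendix A, with two auxiliary lemmas in Appendix B.

**Notation.** We write $Z$ for a standard Gaussian variable and $\phi$ for its density. The Hermite polynomials $\mathrm{He}_j$ are normalized by $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. The inner product and norm of $L^2(\varphi_i)$ are $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$. The relative Fisher information is $I(q):=\int q\,|\nabla\log(q/p)|^2$, and $W_2$ is the quadratic Wasserstein distance. Positive constants $c,C$ may change between lines, and $\widetilde O$ hides powers of $\log K$.

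## 2 Preliminaries

### 2.1 Stationary Points and Fisher Information

The first tool bounds the error at a stationary point by a sum over components.

**Proposition 2.1.** *Let $\nabla V$ be $\beta$-Lipschitz, let $\theta$ be a stationary point of $F$, and put $q=q_\theta$ and $g=\log(q/p)$.*

*(i) For every $i$ and every affine vector field $A$, we have $\langle\nabla g,A\rangle_i=0$.*

*(ii) If $|\langle\nabla g,\nabla V\rangle_i|\le e_i\|\nabla g\|_i$ for all $i$, then $I(q)\le\frac1K\sum_ie_i^2$. The choice $e_i^2=\beta^2\operatorname{tr}\Sigma_i$ is always admissible.*

*Proof.* The function $g$ has at most quadratic growth and $\nabla g$ has at most linear growth, so we may differentiate under the integral. The image of $\varphi_i$ under $x\mapsto x+tA(x)$ is Gaussian. The derivative of $F$ along this path at $t=0$ is $K^{-1}\langle\nabla g,A\rangle_i$, which gives (i).

Next, $q\nabla g=\frac1K\sum_i\varphi_i(\nabla\log\varphi_i+\nabla V)$, and $\nabla\log\varphi_i$ is affine. By (i) and Cauchy–Schwarz,
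$$
I(q)=\frac1K\sum_i\langle\nabla g,\nabla V\rangle_i\le I(q)^{1/2}\Big(\frac1K\sum_ie_i^2\Big)^{1/2}.
$$
For the last claim, use (i) to replace $\nabla V$ by $\nabla V-\nabla V(\mu_i)$. ∎

Narrow components therefore contribute little. For a wide component, stationarity only removes the affine part of $\nabla g$. We will show that in a crowd of wide components, local minimality nearly removes the polynomial part of $\nabla g$ up to a high degree.

### 2.2 Heat Polynomials

Define polynomials $P_j$ by
$$
e^{\xi t+\tau t^2/2}=\sum_{j\ge0}P_j(\xi,\tau)\frac{t^j}{j!}.
$$
They have nonnegative coefficients, solve the heat equation $\partial_\tau P_j=\frac12\partial_\xi^2P_j$, and satisfy
$$
P_j(\varepsilon\xi,\varepsilon^2\tau)=\varepsilon^jP_j(\xi,\tau),\qquad \partial_\xi P_j=jP_{j-1},\qquad P_{j+1}=\xi P_j+j\tau P_{j-1}. \tag{2}
$$
Comparing generating functions gives $P_j(\xi,\tau)=\mathbb E\,\mathrm{He}_j(\xi+\sqrt{1+\tau}Z)$. Hence, for $|\tau|<1$,
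$$
\frac{\mathcal N(\xi,1+\tau)}{\phi}=\sum_{j\ge0}P_j(\xi,\tau)\frac{\mathrm{He}_j}{j!}\quad\text{in }L^2(\phi). \tag{3}
$$
In particular, for complex $|\xi|,|\tau|\le\frac12$,
$$
\sum_j|P_j(\xi,\tau)|^2/j!\le\sum_jP_j(\tfrac12,\tfrac12)^2/j!<\infty. \tag{4}
$$

The second tool shows that polynomially many copies of a Gaussian can be perturbed so that the leading change is any chosen term of (3), with either sign.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. For every $J\ge1$, every integer $m\ge C_0J^9$ and every $\omega\in\{-1,1\}$, there are real points $(\xi_l,\tau_l)_{l=1}^m$ with*
$$
\sum_{l=1}^mP_j(\xi_l,\tau_l)=0\quad(1\le j<J),\qquad \omega\sum_{l=1}^mP_J(\xi_l,\tau_l)>0. \tag{5}
$$

The proof is in Appendix B.1.

## 3 Landscape Analysis of Gaussian Mixture VI

**Assumptions.** The target satisfies the following conditions throughout.

*(A.1) $V\in C^2$ and $\|\nabla^2V\|_{\mathrm{op}}\le\beta$.*

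*(A.2) $\langle x,\nabla V(x)\rangle\ge a|x|^2-b$ for some $0<a\le1$ and $b\ge0$.*

*(A.3) The log-Sobolev inequality $\mathrm{KL}(q\|p)\le I(q)/(2\alpha)$ holds for all $q$.*

The first two conditions imply the third for some $\alpha>0$ [4], so (A.3) only names the constant.

We use the standard mutual-information bound for a mixture with weights $w_j$:
$$
0\le\sum_jw_j\mathrm{KL}(q_j\|p)-\mathrm{KL}\Big(\sum_jw_jq_j\,\Big\|\,p\Big)\le\sum_jw_j\log\frac1{w_j}. \tag{6}
$$
By (A.2), $\mathrm{KL}(\varphi_i\|p)\to\infty$ as $(\mu_i,\Sigma_i)$ leaves every compact set of parameters. Thus (6) shows that $F$ has compact sublevel sets and attains its minimum.

### 3.1 One Dimension

Here a local minimum is meant in the usual sense. It need not be strict, and its neighborhood may be arbitrarily small.

**Theorem 3.1 (All local minima are nearly optimal).** *Let $d=1$, and suppose also that $V\in C^{11}$ with $|V^{(k)}|\le\beta$ for $2\le k\le11$. Put $H:=(b+4)\log(eK)/a$. There is an absolute constant $C$ such that, for every $K\ge1$, every local minimum $\theta$ of $F$ satisfies*
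$$
I(q_\theta)\le\frac{C\beta^2H^{10}}{K},\qquad F(\theta)\le\frac{C\beta^2H^{10}}{\alpha K}.
$$

The proof is in Appendix A.1. Stationarity alone would not suffice, because $K$ copies of the best single Gaussian form a stationary point for every $K$.

**Examples.** The theorem covers every finite Gaussian mixture on $\mathbb R$, with arbitrary weights and variances. Indeed, in each tail $V$ is a quadratic plus a term that decays exponentially with all its derivatives. It also covers posteriors with a Gaussian prior and a log-likelihood whose derivatives of orders $1$ to $11$ are bounded and continuous.

The next two results, proved in Appendices A.2 and A.3, address the dependence on $K$ and on $\alpha$.

**Theorem 3.2 (Optimality of the exponent).** *For every $\gamma>0$, there is a target satisfying the assumptions of Theorem 3.1 such that $\min_\theta F(\theta)\ge K^{-1-\gamma}$ for all large $K$.*

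Over this class of targets, the worst local minimum and the global minimum therefore have the same worst-case exponent.

**Theorem 3.3 (Threshold for mode collapse).** *Let $p_R=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$ and fix $\eta\in(0,1)$. The following hold for all sufficiently large $R$.*

*(i) For every $K\le e^{(1-\eta)R^2/2}$, some local minimum puts mass at most $e^{-(1-\eta)R^2/2}$ on $(-\infty,0]$.*

*(ii) For every $K\ge e^{(1+\eta)R^2/2}$, every local minimum has $F(\theta)\le e^{-\eta R^2/4}$.*

### 3.2 Higher Dimensions

We call $\theta$ a *local minimum of radius $\delta$* if $F(\theta)\le F(\theta')$ whenever $\max_iW_2(\varphi_i,\varphi_i')\le\delta$. A competitor may thus move every component slightly, but may not move any component far.

**Theorem 3.4.** *Let $d\ge1$, $K\ge3$ and $0<\delta\le1$. Every local minimum of radius $\delta$ satisfies*
$$
F(\theta)\le C\,\frac{\log(\delta^{-1}\log K)}{\log K},
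$$
*where $C$ depends only on $d,\alpha,\beta,a,b$.*

The proof is in Appendix A.4. The bound vanishes whenever $\delta=K^{-o(1)}$. For each $\varepsilon>0$ and all large $K$, it also shows that any point with error above $\varepsilon$ can be improved within radius $K^{-c\varepsilon}$. Some condition on the radius is necessary.

**Proposition 3.5.** *There is a smooth, strongly log-concave target on $\mathbb R^2$, with each derivative of $V$ of order at least two bounded, for which the following holds. For some $c>0$ and every $K=2^k$ with $k\ge1$, the objective has a local minimum with $F(\theta)\ge c$.*

The proof is in Appendix A.5. These minima are suboptimal for large $K$, since Theorem 3.4 gives $\min F\to0$.

### 3.3 Other Parameterizations

**Proposition 3.6.** *(i) Take the target $p_R$ with $R$ sufficiently large, and freeze all variances at $2$. For every $K\ge2$, there is a local minimum of radius $1$ whose value exceeds the optimum of this family by at least $1/2$.*

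*(ii) Take any non-Gaussian target, and let the weights vary over the closed simplex. There is $\delta>0$ such that, for every $K$, some local minimum of radius $\delta$ has the error of the best single Gaussian. Competitors may change the weights arbitrarily.*

The proof is in Appendix A.6. The minima in (ii) have components of zero weight.

### 3.4 Practical Implications

**1. Trainable covariances affect optimization as well as approximation.** Spreading the means of several components can be offset by shrinking their covariances. Freezing the covariances removes this escape route.

**2. Trainable weights can undo over-parameterization.** A component of zero weight receives no gradient in its mean or covariance. Equal weights exclude this situation.

**3. The required size depends on the barriers of the target.** In Theorem 3.3, two components represent the target exactly, yet about $e^{R^2/2}$ are needed to remove all collapsed minima.

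## 4 Related Work

**Gaussian and mixture VI.** Lambert et al. [16] and Huix et al. [11] are the closest works. The latter bound the global minimum by $O(\log K/K)$ for targets that are mixtures of the frozen kernel. Boosting VI gives decreasing error bounds by adding components, but assumes an approximate global solution of each subproblem [17]. Soletskyi et al. [18] analyze mode collapse for small Gaussian mixtures. The mean-field theory of Chizat and Bach [6] concerns infinitely many particles and a suitably spread initialization. Our bounds hold for finite $K$, however the minimum was reached.

**Likelihood landscapes.** Srebro [19] asked whether the population likelihood of a Gaussian mixture has bad local maxima, and Jin et al. [13] showed that it does. Chen et al. [5] described their structure and proposed over-parameterization as a remedy. Xu et al. [22] showed that training the weights helps in a two-component model. Zhou et al. [24] proved global convergence of over-parameterized gradient EM under separation. These works concern the opposite direction of the KL divergence, with known covariances.

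**Techniques.** The equations in (5) are an equal-weight version of the system that Ho and Nguyen [10] derived from the heat equation to explain slow parameter estimation. The same system governs quadratic softmax gates [1], and its exact order for free weights is determined in [23]. We use its solutions as descent directions and obtain them from Kane's design theorem [14].

Several other ideas are borrowed. Splitting duplicated units goes back to Fukumizu and Amari [8]. Katsevich and Rigollet [15] exploit the vanishing of low-order Hermite coefficients for a single Gaussian. Lemma B.1 is a quantitative form of Sturm's principle that multiple zeros of a heat solution consume sign changes [2]. Step 3 of Appendix A.4 follows the interpolation argument of Vempala and Wibisono [20].

## 5 Discussion

With equal weights and trainable covariances, adding components makes every local minimum of Gaussian mixture VI nearly optimal on the line, with the optimal exponent. In higher dimensions bad minima can survive, but only with polynomially small radius.

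**Limitations.** We prove landscape results, not running-time bounds. The descent directions can have high order, so gradient descent may find them slowly. We do not know whether the logarithmic rate in Theorem 3.4 is sharp. The smoothness requirement and the power of the logarithm in Theorem 3.1 have not been optimized.

**Future directions.** It would be useful to turn the randomized splitting of Appendix A.4 into an efficient algorithm. Our proofs also leave open the corresponding question for the population likelihood with trainable covariances.

---

# Supplement

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

All constants in this proof are absolute. Write $q=q_\theta$, $g=\log(q/p)$ and $\Sigma_i=s_i=\sigma_i^2$. We may assume $g'\not\equiv0$. Expand
$$
h_i(y):=g'(\mu_i+\sigma_iy)=\sum_{j\ge0}c_{ij}\frac{\mathrm{He}_j(y)}{\sqrt{j!}},
$$
and let $J_i$ be the least $j$ with $c_{ij}\ne0$. Proposition 2.1(i) gives $2\le J_i<\infty$.

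**Step 1 – Locating the components.** We show that
$$
s_i\le H,\qquad |\mu_i|\sigma_i\le H. \tag{7}
$$
Put $X=\mu_i+\sigma_iZ$, $\lambda=\log(eK)$ and $\ell=\log(q/\varphi_i)$. We have $\ell\ge-\log K$ and $\mathbb Ee^{\ell(X)}=1$. Since $x^2\le e^x$ for $x\ge0$, it follows that $\|\ell\|_i\le\lambda$.

Stationarity and Gaussian integration by parts give $\mathbb E[Zg(X)]=\mathbb E[(Z^2-1)g(X)]=0$. Substituting $g=\ell+\log\varphi_i+V$ yields
$$
\sigma_i\mathbb EV'(X)=-\mathbb E[Z\ell(X)],\qquad \sigma_i\mathbb E[ZV'(X)]=1-\mathbb E[(Z^2-1)\ell(X)].
$$
By (A.2) and Cauchy–Schwarz,
$$
a(\mu_i^2+s_i)\le b+\mathbb E[XV'(X)]\le\lambda|\mu_i|/\sigma_i+(b+3)\lambda.
$$
Multiplying by $s_i/a$ gives $\mu_i^2s_i+s_i^2\le H(\mu_i^2s_i+s_i^2)^{1/2}$, which proves (7).

**Step 2 – Splitting repeated components.** Suppose that exactly $n_i$ components equal $\varphi_i$. We claim that
$$
\lfloor J_i/2\rfloor\ge c\,n_i^{1/9}. \tag{8}
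$$
Put $J=J_i+1$. Since $\lfloor J_i/2\rfloor\ge J/4$, it suffices to rule out $n_i\ge C_0J^9$.

In that case, take $n_i$ points from Lemma 2.2 and replace the copies of $\varphi_i$ by
$$
\mathcal N\big(\mu_i+\varepsilon\sigma_i\xi_l,\ s_i(1+\varepsilon^2\tau_l)\big),\qquad l=1,\dots,n_i.
$$
Call the new mixture $q_\varepsilon$, and let $S=\sum_lP_J(\xi_l,\tau_l)$. By (2)–(5), as $\varepsilon\downarrow0$,
$$
\frac{q_\varepsilon-q}{\varphi_i}(x)=\frac{\varepsilon^JS}{K\,J!}\,\mathrm{He}_J\Big(\frac{x-\mu_i}{\sigma_i}\Big)+O(\varepsilon^{J+1})\quad\text{in }L^2(\varphi_i).
$$
The objective changes by $\int g\,(q_\varepsilon-q)+\mathrm{KL}(q_\varepsilon\|q)$. Since $q\ge\varphi_i/K$, the second term is at most $K\int(q_\varepsilon-q)^2/\varphi_i=O(\varepsilon^{2J})$. Integrating by parts in the first term, the total change is
$$
\frac{\varepsilon^JS\,\sigma_i}{K\,J!}\,\mathbb E[h_i(Z)\mathrm{He}_{J_i}(Z)]+O(\varepsilon^{J+1}).
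$$
The expectation is nonzero by the definition of $J_i$, and we may choose the sign of $S$. The change is then negative for all small $\varepsilon$, contradicting local minimality.

**Step 3 – Crowded cells.** For $r\in\mathbb Z$, let $t_r=(21/20)^r$. Partition the half-plane of pairs $(\mu,s)$ into the cells
$$
\Big[\frac{n\sqrt{t_r}}{20},\frac{(n+1)\sqrt{t_r}}{20}\Big)\times[t_r,t_{r+1}),\qquad n,r\in\mathbb Z.
$$
Fix $i$, and suppose that its cell contains $m$ components, counted with multiplicity. Set $u(\xi,\tau)=\mathbb E\,h_i(\xi+\sqrt{1+\tau}Z)$. A component $l$ in this cell corresponds to the point
$$
z_l=\big((\mu_l-\mu_i)/\sigma_i,\ s_l/s_i-1\big),\qquad |z_l|\le\sqrt2/20<1/8.
$$
Moreover,
$$
u(z_l+(\xi,0))=\mathbb E\,g'(\mu_l+\sigma_i\xi+\sigma_lZ)=\sum_jc_{lj}\frac{(\sigma_i\xi/\sigma_l)^j}{\sqrt{j!}}.
$$
Thus $u$ vanishes to order $J_l$ in $\xi$ at $z_l$. By (8) and subadditivity of $x\mapsto x^{1/9}$, the sum of $\lfloor J_l/2\rfloor$ over the distinct points $z_l$ is at least $cm^{1/9}$. Lemma B.1 gives
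$$
|c_{ij}|\le C4^j\sqrt{j!}\,e^{-cm^{1/9}}\|g'\|_i.
$$
Use this bound for $j\le m^{1/10}$, and Parseval's identity for larger $j$. This yields
$$
\sum_{j\ge1}\frac{c_{ij}^2}{j^{10}}\le\Big(Ce^{Cm^{1/10}\log(2m)-cm^{1/9}}+\frac1m\Big)\|g'\|_i^2\le\frac Cm\|g'\|_i^2. \tag{9}
$$

Let $v_j$ be the orthonormal Hermite coefficients of $y\mapsto V'(\mu_i+\sigma_iy)$. Parseval's identity for its first and tenth derivatives gives
$$
\sum_jjv_j^2\le\beta^2s_i,\qquad \sum_jj(j-1)\cdots(j-9)\,v_j^2\le\beta^2s_i^{10}.
$$
Hence $\sum_{j\ge1}j^{10}v_j^2\le C\beta^2(s_i+s_i^{10})$. Since $\langle g',V'\rangle_i=\sum_{j\ge1}c_{ij}v_j$, Cauchy–Schwarz and (9) show that Proposition 2.1(ii) applies with
$$
e_i^2=C\beta^2(s_i+s_i^{10})/m. \tag{10}
$$

**Step 4 – Summation.** For components with $s_i<1/K$, use $e_i^2=\beta^2s_i$. These terms sum to at most $\beta^2$.

For the remaining components, use (10). A cell at level $r$ contributes at most $C\beta^2(t_r+t_r^{10})$. By (7), only levels with $1/(2K)\le t_r\le H$ occur, and each has at most $CH/t_r$ occupied cells. Therefore
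$$
\sum_ie_i^2\le\beta^2+C\beta^2H\sum_r(1+t_r^9)\le C\beta^2H\big(\log(KH)+H^9\big)\le C\beta^2H^{10}.
$$
Proposition 2.1(ii) and (A.3) finish the proof. ∎

### A.2 Proof of Theorem 3.2

Choose $\eta\in(0,1/4)$ with $(1+4\eta)^2<1+\gamma$, and let $V(x)=x^2/2-4\eta^{-2}\cos x$. This potential satisfies the assumptions, and $p(x)$ is within constant factors of $e^{-x^2/2}$. Put $T=\sqrt{2\log K}$. For an arbitrary $q=q_\theta$, we use $\mathrm{KL}(q\|p)\ge\int(\sqrt q-\sqrt p)^2$.

**Case 1: some $\mu_i\ge(1+\eta)T$.** The half-line $[(1+\eta)T,\infty)$ has $q$-mass at least $1/(2K)$ and $p$-mass $o(1/K)$. Hence $F(\theta)\ge c/K$ for large $K$.

**Case 2: all $\mu_i<(1+\eta)T$.** Take $x_0\in2\pi\mathbb Z$ within distance $\pi$ of $(1+4\eta)T$, and let $D=[x_0-1,x_0+1]$. On $D$ we have $p=K^{-(1+4\eta)^2+o(1)}$.

Let $\tilde q$ be the part of $q$ formed by the components with $\sigma_i>\eta$. Every other component lies at least $3T-O(1)$ standard deviations from $D$. Therefore
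$$
\int_D(\sqrt q-\sqrt{\tilde q})^2\le\int_D(q-\tilde q)\le K^{-9+o(1)}. \tag{11}
$$

If $\tilde q\not\equiv0$, then $\tilde q(x)e^{x^2/(2\eta^2)}$ is a sum of log-convex functions and hence log-convex. On $D$, the function $f=\log(\tilde q/p)$ thus satisfies $f''\ge V''-\eta^{-2}\ge2$. For $x$ in the left third of $D$,
$$
f(x)-2f(x+\tfrac23)+f(x+\tfrac43)\ge\tfrac89.
$$
So $|f|\ge2/9$ on a subset of $D$ of measure at least $2/3$. This gives $\int_D(\sqrt{\tilde q}-\sqrt p)^2\ge c\min_Dp$, which also holds if $\tilde q\equiv0$. By (11) and the triangle inequality, $F(\theta)\ge K^{-(1+4\eta)^2-o(1)}$, uniformly in $\theta$. ∎

### A.3 Proof of Theorem 3.3

**Part (i).** Put $\varepsilon=\eta/8$, $\phi_R=\mathcal N(R,1)$ and $c_\varepsilon=\mathbb P(Z\ge1/\varepsilon)$. Define
$$
B=\{x:|x-R|\ge(1-\varepsilon)R\},\qquad \Omega=\{\theta:|\mu_i-R|\le(1-\varepsilon)R,\ \sigma_i\le\varepsilon R\text{ for all }i\}.
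$$
For large $R$, the set $\Omega$ contains the point with all components equal to $\phi_R$, where $F<\log2$. By compactness of sublevel sets, $F$ attains its minimum over $\Omega$. Let $q$ be the resulting mixture, so that $\int q\log(q/(2p_R))<0$.

The inequality $x\log(x/y)\ge x-y$ gives
$$
\int_{B^c}q\log\frac q{2p_R}\ge q(B^c)-2p_R(B^c)\ge-q(B)-e^{-R^2/2}.
$$
On $B$, use $\log(2p_R/\phi_R)\le1+2Rx_-$, where $x_-=\max(-x,0)$. A Gaussian variable $X$ with nonnegative mean and standard deviation $\sigma$ satisfies $\mathbb EX_-\le\sigma\mathbb P(X<0)$. Hence $\int x_-\,q\le\varepsilon R\,q(B)$. The log-sum inequality now gives
$$
0>q(B)\Big[\log\frac{q(B)}{\phi_R(B)}-2-2\varepsilon R^2\Big]-e^{-R^2/2}.
$$

We have $\phi_R(B)\le2e^{-(1-\varepsilon)^2R^2/2}$. If $q(B)\ge c_\varepsilon e^{-(1-\eta)R^2/2}$, the bracket is at least $\eta R^2/8-O(1)$, and the right side is positive for large $R$. Consequently,
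$$
q(B)<c_\varepsilon e^{-(1-\eta)R^2/2}\le c_\varepsilon/K.
$$
On the boundary of $\Omega$, some component has $\varphi_i(B)\ge c_\varepsilon$. The minimizer is therefore interior, so it is a local minimum of $F$. Finally, $(-\infty,0]\subset B$.

**Part (ii).** Up to a constant, $V(x)=x^2/2-\log\cosh(Rx)$. We may take $a=1/2$, $b=R^2/2$ and $\beta=CR^{11}$.

To bound $\alpha$, we use two standard facts [3]. A $\kappa$-strongly convex potential satisfies (A.3) with $\alpha=\kappa$. Adding a function of oscillation $D$ preserves (A.3) with constant $\kappa e^{-D}$.

For $R\ge3$, the potential $\tilde V(x)=\max\{x^2/R^2,\frac12(|x|-R)_+^2\}$ is $2R^{-2}$-strongly convex. Up to a constant, $V(x)=\frac12(|x|-R)^2-\log(1+e^{-2R|x|})$, so $V-\tilde V$ has oscillation at most $R^2/2+5$. Thus $\alpha^{-1}\le CR^2e^{R^2/2}$.

Theorem 3.1 gives $F(\theta)\le CR^Ce^{R^2/2}\log^{10}(eK)/K$, which implies the claim. ∎

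### A.4 Proof of Theorem 3.4

Constants may now depend on $d,\alpha,\beta,a,b$. Write $q=q_\theta$ and $M_i=|\mu_i|^2+\operatorname{tr}\Sigma_i$.

Summing Proposition 2.1(i) over $i$ with $A(x)=x$ gives $\mathbb E_q\langle x,\nabla V\rangle=d$. Hence $\frac1K\sum_iM_i\le(b+d)/a$. Proposition 2.1(ii) and (A.3) then give $F(\theta)\le C$. Set
$$
\Lambda=\frac{\log K}{\delta},\qquad t=K^{-1/(2d+2)},\qquad L=\Big\lfloor\frac{\log(1/t)}{200\log\Lambda}\Big\rfloor,\qquad \rho=\Lambda^{-3}.
$$
If $K$ is bounded or $L=0$, the theorem follows from $F(\theta)\le C$. We therefore assume that $K$ is large and $L\ge1$, and prove $F(\theta)\le C/L$.

**Step 1 – Locating the components.** We show that $\sqrt{M_i}\le C\Lambda$. Apply (6) to $\varphi_i$ and the mixture of the other components, with weights $1/K$ and $1-1/K$. Local minimality gives
$$
\mathrm{KL}(\varphi_i\|p)-\mathrm{KL}(\varphi'\|p)\le\log(eK)
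$$
for every Gaussian $\varphi'$ with $W_2(\varphi_i,\varphi')\le\delta$.

Suppose $M_i\ge4$, and let $X\sim\varphi_i$. Take $\varphi'$ to be the law of $(1-\delta/\sqrt{M_i})X$. For $r\in[1/2,1]$,
$$
\frac{d}{dr}\mathrm{KL}(\mathrm{law}(rX)\|p)=\frac{\mathbb E\langle rX,\nabla V(rX)\rangle-d}{r}\ge\frac{aM_i}2-2(b+d).
$$
Hence $a\delta\sqrt{M_i}/2\le\log(eK)+b+d$, as required.

**Step 2 – Producing a nonlinear drift by splitting.** Decompose
$$
f_i(y):=-\nabla V(\mu_i+\Sigma_i^{1/2}y)=\sum_{j\ge0}f_{ij}(y)
$$
into its Hermite parts of degree $j$. Conditions (A.1) and (A.2) imply $|\nabla V(0)|\le\beta+b$, so $\|f_i\|_{L^2(\phi)}\le C\Lambda$. Also $\sum_jj\|f_{ij}\|_2^2=\mathbb E\|\nabla f_i(Z)\|_F^2\le\beta^2M_i$. Therefore
$$
\frac1K\sum_i\Big\|f_i-\sum_{j\le L}f_{ij}\Big\|_2^2\le\frac CL. \tag{12}
$$

Define $w_i=\sum_{j\le L}\rho^{-j}f_{ij}$. Gaussian hypercontractivity [3] gives $\|w\|_4\le3^{L/2}\|w\|_2$ for polynomials of degree at most $L$. For large $K$, it follows that $\|w_i\|_4\le\Lambda^{6L}\le t^{-3/100}$. The truncation $\bar w_i=w_i\mathbf 1\{|w_i|\le t^{-1/8}\}$ thus satisfies
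$$
\|w_i-\bar w_i\|_2^2\le t^{1/4}\|w_i\|_4^4\le t^{1/8}. \tag{13}
$$

Let $\iota$ be uniform on $\{1,\dots,K\}$ and let $Z,Z',G$ be standard Gaussian vectors, all independent. For $0\le s\le t$, put
$$
Y=\rho Z+\sqrt{1-\rho^2}\,Z',\qquad X=\mu_\iota+\Sigma_\iota^{1/2}Y,\qquad W=\bar w_\iota(Z),\qquad X_s=X+sW+\sqrt{2s}\,G.
$$
Let $q_s$ be the density of $X_s$, so that $q_0=q$. Given $\iota=i$ and $Z=z$, the law of $X_s$ is
$$
\varphi_{i,z,s}=\mathcal N\big(\mu_i+\rho\Sigma_i^{1/2}z+s\bar w_i(z),\ (1-\rho^2)\Sigma_i+2sI_d\big).
$$
Mehler's formula gives $\mathbb E[f_{ij}(Z)\mid Y]=\rho^jf_{ij}(Y)$. With $\mathcal G=\sigma(\iota,Y)$, the bounds (12) and (13) imply
$$
\big\|\mathbb E[W\mid\mathcal G]+\nabla V(X)\big\|_2\le CL^{-1/2}+t^{1/16}. \tag{14}
$$

**Step 3 – Decrease of the divergence.** Each $\varphi_{i,z,s}$ solves a heat equation with constant drift. Averaging these equations gives
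$$
\partial_sq_s=\Delta q_s-\nabla\cdot(q_su_s),\qquad u_s(x)=\mathbb E[W\mid X_s=x].
$$
We claim that $u_s$ is close to $-\nabla V$. Put $D_s=X_s-X$, so that $\mathbb E|D_s|^2\le Ct$.

By Bayes' formula, $\mathbb E[W\mid\mathcal G,D_s]=\Psi(D_s)$. Here $\Psi(z)$ is the mean of the conditional law of $W$ given $\mathcal G$, tilted by $\exp(\langle z,w\rangle/2-s|w|^2/4)$. The Jacobian of $\Psi$ is half the tilted covariance, so $\Psi$ is $t^{-1/4}$-Lipschitz. Since a conditional mean minimizes squared error,
$$
\big\|\Psi(D_s)-\mathbb E[W\mid\mathcal G]\big\|_2\le\|\Psi(D_s)-\Psi(0)\|_2\le Ct^{1/4}.
$$
Also $\|\nabla V(X_s)-\nabla V(X)\|_2\le C\sqrt t$. The variable $X_s$ is measurable with respect to $(\mathcal G,D_s)$. Conditional Jensen, (14) and $L\le\log(1/t)$ therefore give
$$
\|u_s+\nabla V\|_{L^2(q_s)}\le\|\Psi(D_s)+\nabla V(X_s)\|_2\le CL^{-1/2}.
$$

For fixed $\theta$, the $q_s$ are Gaussian mixtures with sub-Gaussian means and with covariances bounded above and below. We may thus differentiate and integrate by parts:
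$$
\frac d{ds}\mathrm{KL}(q_s\|p)=-I(q_s)+\int q_s\Big\langle\nabla\log\frac{q_s}p,\,u_s+\nabla V\Big\rangle\le-\frac12I(q_s)+\frac CL.
$$
By (A.3) and Grönwall's inequality,
$$
\mathrm{KL}(q_t\|p)\le e^{-\alpha t}F(\theta)+Ct/L. \tag{15}
$$

**Step 4 – Returning to $K$ components.** Draw independent standard Gaussian vectors $Z_1,\dots,Z_K$, and let $\hat q=\frac1K\sum_i\varphi_{i,Z_i,t}$. Then $\mathbb E\hat q=q_t$. Each component density is at most $t^{-d/2}$, so $\operatorname{Var}\hat q(x)\le t^{-d/2}q_t(x)/K$.

Put $\kappa=1/(d+1)$. Jensen's inequality and $\log(1+x)\le x^\kappa/\kappa$ give
$$
\mathbb E\,\mathrm{KL}(\hat q\|q_t)\le\int q_t\log\Big(1+\frac{t^{-d/2}}{Kq_t}\Big)\le Ct^{3/2}\int q_t^{1-\kappa}\le Ct^{3/2}. \tag{16}
$$
The last step uses Hölder's inequality, the bound $\int(1+|x|^2)q_t\le C$, and integrability of $(1+|x|^2)^{-d}$.

With probability at least $1-1/K$, all $|Z_i|\le\sqrt d+2\sqrt{\log K}$. On this event, Step 1 and $t\le\Lambda^{-200}$ give
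$$
W_2(\varphi_i,\varphi_{i,Z_i,t})\le\rho\sqrt{M_i}\,(|Z_i|+1)+t^{7/8}+\sqrt{2dt}\le C\Lambda^{-3/2}\le\delta
$$
for large $K$. Hence $\mathrm{KL}(\hat q\|p)\ge F(\theta)$ on this event. Since the divergence is nonnegative elsewhere, (15) and (16) yield
$$
\Big(1-\frac1K\Big)F(\theta)\le\mathbb E\,\mathrm{KL}(\hat q\|p)=\mathrm{KL}(q_t\|p)+\mathbb E\,\mathrm{KL}(\hat q\|q_t)\le e^{-\alpha t}F(\theta)+\frac{Ct}L.
$$
For large $K$, we have $1-K^{-1}-e^{-\alpha t}\ge\alpha t/2$. Thus $F(\theta)\le C/L$. ∎

### A.5 Proof of Proposition 3.5

Choose a nonzero smooth, compactly supported function $\chi$ that is orthogonal in $L^2(\phi)$ to all polynomials of degree at most four. Scale it so that $|\chi''|\le1/2$. Let $\psi=\phi e^{-\chi-c_0}$, where $c_0=\log\mathbb Ee^{-\chi(Z)}$. Jensen's inequality gives $c_0>0$.

We will choose $r_1=1/4$ and $0<r_{k+1}\le r_k/4$ inductively. Let $p_k$ be the density of $Z+\sum_{j\le k}\epsilon_jr_j$, where the $\epsilon_j$ are independent uniform signs. For finite $k$, this is an equally weighted mixture of $K=2^k$ distinct Gaussians. The target will be $p_\infty\otimes\psi$.

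The potential of $p_\infty$ has second derivative equal to one minus a conditional variance of a variable bounded by $1/3$. Its higher derivatives are, up to sign, conditional cumulants of that variable. The target thus has the stated regularity and is strongly log-concave.

**Step 1 – A strict minimum for $p_k\otimes\psi$.** Let $\theta_k$ represent the $K$-component mixture $p_k\otimes\phi$. Then
$$
F_k(\theta):=\mathrm{KL}(q_\theta\|p_k\otimes\psi)=c_0+\mathrm{KL}(q_\theta\|q_{\theta_k})+\int\chi(x_2)\,q_\theta(x)\,dx.
$$
Polynomial multiples of Gaussians with distinct means and a common covariance are linearly independent. The Fisher information matrix at $\theta_k$ is therefore positive definite, and the middle term is locally at least $c_k|\theta-\theta_k|^2$ for some $c_k>0$.

By (3), the last term involves only the $P_j$ with $j\ge5$, evaluated at the changes in the means and variances of the second coordinate. All their monomials have degree at least three. By (4), this term is $O(|\theta-\theta_k|^3)$.

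Hence there are a closed ball $\mathcal B_k$ around $\theta_k$ and $0<\eta_k\le c_0/2$ such that $F_k\ge F_k(\theta_k)=c_0$ on $\mathcal B_k$ and $F_k\ge c_0+3\eta_k$ on its boundary.

**Step 2 – Passing to one target.** Since $|(\log p_k)'(x)|\le|x|+1$ and $\sum_{j>k}r_j\le2r_{k+1}$,
$$
|\log p_\infty(x)-\log p_k(x)|\le2r_{k+1}(|x|+2).
$$
Choose $r_{k+1}$ so small that $|F-F_k|\le\eta_k$ on $\mathcal B_k$, whatever the later choices are. The minimum of $F$ on $\mathcal B_k$ is then interior, and its value is at least $c_0/2$. ∎

### A.6 Proof of Proposition 3.6

**Part (i).** Let $U(\mu)=\mathbb EV(\mu+\sqrt2Z)$, which is even. As $R\to\infty$, we have $U'(\mu)=\mu-R+o(1)$ and $U''(\mu)=1+o(1)$ uniformly on $D=[R-2,R+2]$. For large $R$, therefore, $U''\ge3/4$ on $D$, and the minimizer $\mu_*$ of $U$ on $D$ lies within distance $1$ of $R$.

Up to a constant, $F$ equals $\frac1K\sum_iU(\mu_i)$ minus the entropy of the mixture. Suppose all $\mu_i\in D$, and let $v$ be their empirical variance. Then $\frac1K\sum_iU(\mu_i)\ge U(\mu_*)+3v/8$. By the Gaussian maximum-entropy bound, the entropy of the mixture exceeds that of one component by at most $\frac12\log(1+v/2)\le v/4$. Thus $(\mu_*,\dots,\mu_*)$ is a local minimum of radius $1$.

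Now move $\lfloor K/2\rfloor$ components to $-\mu_*$. The average of $U$ is unchanged. As $R\to\infty$, the entropy gain converges, uniformly in $K$, to the binary entropy of $\lfloor K/2\rfloor/K\in[1/3,1/2]$. This exceeds $0.63$.

**Part (ii).** Let $\varphi_*$ be a best single Gaussian. The continuous function $\log(\varphi_*/p)$ is nonconstant, so it exceeds its $\varphi_*$-mean at some point. Take a sufficiently narrow Gaussian $\varphi_\circ$ centered there. By continuity, there is $\delta>0$ such that
$$
\int(\varphi'-\varphi)\log(\varphi/p)>0
$$
for all Gaussians $\varphi$ and $\varphi'$ within distance $\delta$ of $\varphi_*$ and $\varphi_\circ$, respectively.

Give $\varphi_*$ weight one, and give $K-1$ copies of $\varphi_\circ$ weight zero. For any competitor $q'=\sum_iw_i\varphi_i'$ within radius $\delta$, convexity of the divergence gives
$$
\mathrm{KL}(q'\|p)\ge\mathrm{KL}(\varphi_1'\|p)+\sum_{i\ge2}w_i\int(\varphi_i'-\varphi_1')\log\frac{\varphi_1'}p\ge\mathrm{KL}(\varphi_*\|p).\qquad∎
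$$

## B Auxiliary Results on the Heat Equation

### B.1 Proof of Lemma 2.2

We use three published results.

- **Mean-value formula** [7, §2.3.2, Theorem 3]. Let $E$ be the closure of $\{(\xi,\tau):-1<\tau<0,\ \xi^2<|\tau|\log(1/|\tau|)\}$. Let $\nu$ be the probability measure on $E$ with density proportional to $\xi^2/\tau^2$. Every smooth solution of $\partial_\tau u=\frac12\partial_\xi^2u$ near $E$ satisfies $\int u\,d\nu=u(0,0)$.
- **Markov's inequality** [21]. On a fixed compact convex set with nonempty interior, polynomials $G$ of degree at most $J$ satisfy $\sup|\nabla G|\le CJ^2\sup|G|$.
- **Kane's theorem** [14, Theorem 4]. Consider a path-connected space with a Borel probability measure. Let $\mathcal V$ be an $N$-dimensional space of bounded continuous functions of mean zero, with $N\ge1$. Put $\kappa=\sup_{f\in\mathcal V\setminus\{0\}}\sup f/|\inf f|$. For every integer $m>(N-1)(\kappa+1)$, there are $m$ points, not necessarily distinct, over which every $f\in\mathcal V$ sums to zero.

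The set $E$ is compact and convex. Let $G$ be a polynomial of degree at most $J$ that is nonnegative on $E$. Shrink $E$ by a factor $cJ^{-2}$ toward a maximizer of $G$. By Markov's inequality, $G\ge\frac12\sup_EG$ on this copy, which contains a disc of radius $c'J^{-2}$. The density of $\nu$ is at least $c\xi^2$, so this disc has $\nu$-measure at least $cJ^{-8}$. Hence
$$
\sup_EG\le CJ^8\int G\,d\nu. \tag{17}
$$

Let $Q\ne0$ be the part of $P_J$ orthogonal in $L^2(\nu)$ to $P_0,\dots,P_{J-1}$. Define the probability measure
$$
d\nu'=\Big(1+\frac{\omega Q}{2\sup_E|Q|}\Big)d\nu\ \ge\ \tfrac12\,d\nu.
$$
The mean-value formula gives $\int P_j\,d\nu=0$ for $j\ge1$. Therefore $\int P_j\,d\nu'=0$ for $1\le j<J$, and $\omega\int P_J\,d\nu'>0$.

Apply Kane's theorem to $(E,\nu')$ and the span $\mathcal V$ of the functions $P_j-\int P_j\,d\nu'$, $1\le j\le J$. For $f\in\mathcal V$, inequality (17) with $G=f-\inf f$ gives $\sup f\le2CJ^8|\inf f|$. Thus $N=J$ and $\kappa\le2CJ^8$, which yields (5). ∎

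### B.2 Counting Multiple Zeros

**Lemma B.1.** *Let $h=\sum_jc_j\mathrm{He}_j/\sqrt{j!}$ be a nonzero real element of $L^2(\phi)$, and put $u(\xi,\tau)=\mathbb E\,h(\xi+\sqrt{1+\tau}Z)$. Suppose that $u$ vanishes in $\xi$ to orders $J_1,\dots,J_n\ge2$ at distinct points of the real disc $\xi^2+\tau^2<1/64$. With $k=\sum_l\lfloor J_l/2\rfloor$ and absolute constants $c,C$,*
$$
|c_j|\le C\,4^j\sqrt{j!}\,e^{-ck}\,\|h\|_{L^2(\phi)}\qquad\text{for all }j.
$$

*Proof.* Normalize $\|h\|_{L^2(\phi)}=1$. By (3) and (4), $u=\sum_jc_jP_j/\sqrt{j!}$ is holomorphic and bounded by $C$ on the polydisc $|\xi|,|\tau|<1/2$. It solves the heat equation and is not identically zero.

**Step 1 – Every multiple zero has negative index.** Consider the planar field $\Phi=u+\mathrm i\,\partial_\xi u$, and let $z$ be a real zero of $\Phi$. The heat equation turns the Taylor series at $z$ into
$$
u(z+(\xi,\tau))=\sum_j\partial_\xi^ju(z)\,P_j(\xi,\tau)/j!.
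$$
Its first nonzero term has some finite order $J\ge2$. As $\varepsilon\to0$, the pair $(\varepsilon^{-J}u,\ \varepsilon^{1-J}\partial_\xi u)$ at $z+(\varepsilon\xi,\varepsilon^2\tau)$ converges, uniformly on the unit circle, to a nonzero multiple of $(P_J,\partial_\xi P_J)$.

By (2), $P_J$ and $\partial_\xi P_J$ have no common zero except the origin. Indeed, for $\tau\ne0$ the recurrence would propagate a common zero down to $P_0=1$, while $P_J(\xi,0)=\xi^J$. So $z$ is an isolated zero of $\Phi$. Its index is the winding number of $P_J+\mathrm i\,\partial_\xi P_J$ along $(\xi,\tau)=(\cos\vartheta,\sin\vartheta)$.

We count crossings of the imaginary axis. At a zero of $P_J$ on the circle we have $\tau\neq0$, and homogeneity gives $\xi\partial_\xi P_J+2\tau\partial_\tau P_J=0$. At such a point,
$$
\frac d{d\vartheta}\arg(P_J+\mathrm i\,\partial_\xi P_J)=\frac{\tau\partial_\xi P_J-\xi\partial_\tau P_J}{\partial_\xi P_J}=\tau+\frac{\xi^2}{2\tau},
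$$
which has the sign of $\tau$.

For $\tau<0$, we have $P_J=|\tau|^{J/2}\mathrm{He}_J(\xi/\sqrt{|\tau|})$, so the lower semicircle contains exactly $J$ zeros. The upper semicircle contains one zero if $J$ is odd and none if $J$ is even. Each crossing contributes half its sign. The index is therefore $-\lfloor J/2\rfloor$.

**Step 2 – Many zeros on a circle.** Choose $r\in[1/8,1/6]$ such that $\Phi$ has no zero on the circle of radius $r$. All indices inside are negative, so the winding number along this circle is at most $-k$. Hence $U(\vartheta)=u(r\cos\vartheta,r\sin\vartheta)$ has at least $2k$ distinct zeros in $[0,2\pi)$.

**Step 3 – Smallness.** The function $U$ is holomorphic and bounded by $C$ on the strip $|\operatorname{Im}\vartheta|<1$. A fixed conformal map from this strip to the unit disc sends $[0,2\pi]$ to a compact set. On that set, each Blaschke factor associated with one of the zeros has modulus at most $e^{-c}$. Dividing by these factors and using the maximum modulus principle gives $|U|\le Ce^{-ck}$ on $[0,2\pi]$.

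By the weak maximum principle for the heat equation, $|u|\le Ce^{-ck}$ throughout the real disc of radius $r$. In particular, the function
$$
u(\xi,0)=\sum_jc_j\xi^j/\sqrt{j!}
$$
has modulus at most $Ce^{-ck}$ on $[-1/8,1/8]$, and at most $C$ on the complex disc $|\xi|<1/2$. Apply the two-constants theorem in this disc slit along the segment. It gives $|u(\xi,0)|\le Ce^{-c'k}$ for complex $|\xi|=1/4$. Cauchy's estimate completes the proof. ∎
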